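\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\def\R{\mathbb{R}}
\def\mc{\mathcal}
\def\qed{\hfill{\small $\blacksquare$}}

\begin{document}

\title{The Exact Inertia Cost of Passive Second-Order Consensus With Constant Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mechanical agents that communicate over a digraph with constant nonuniform delays $T_{ij}$. The network must be passive, and in slow motions its coupling must act as a spring network $K$ with an added inertia $\mu$ and no drag. We prove that every such controller, linear or not, whose forces stay bounded under bounded velocities satisfies $\mu\succeq\sum_{i,j}\theta_i\theta_jK_{ij}$ whenever $\theta_i-\theta_j\le T_{ij}$ on all links. Conversely, on a known strongly connected digraph with known delays, every pair $(K,\mu)$ satisfying these inequalities strictly is realized by a nonlinear passive controller, which achieves second-order consensus for agents of constant inertia. For springs placed on bidirectional links with a uniform delay $T$, the infimal added inertia is $T^2$ times the maximum cut of the stiffness graph. Over linear controllers, for one-DOF agents, it is $T^2$ times the Goemans--Williamson relaxation of that cut. In this setting, link-by-link scattering is therefore optimal exactly on bipartite graphs, and nonlinear control can outperform every linear controller.
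\end{abstract}

\begin{IEEEkeywords}
Second-order consensus, communication delay, networked mechanical systems, passivity, performance limits, teleoperation.
\end{IEEEkeywords}

\section{Introduction}

Networked robots that carry a common load, or that connect an operator to a remote site, are expected to behave as a single body. They should resist being pulled apart, keep a common velocity when left alone, and be easy to accelerate together. They should also be passive, which is the standard guarantee of stable contact with unknown passive surroundings \cite{Colgate}. Without communication delays, virtual springs and dampers between the agents meet all these demands, however stiff the springs are. With delays, the demands conflict.

Existing delay-tolerant schemes handle the conflict in three main ways. The first is to damp each agent relative to the ground (e.g., \cite{Lee,Nuno2008,Nuno2011}). Without a leader the group then comes to rest, so one obtains rendezvous rather than second-order consensus. The second is to generate the common velocity by a distributed observer. In this way Wang and Cheng \cite{WangCheng} obtain second-order consensus under arbitrary known constant delays. Their observer receives no feedback from the mechanics, so a moving group keeps working against a small braking force and is not passive. The third is the scattering, or wave-variable, transformation \cite{Anderson,Niemeyer}, which in networks is applied link by link (e.g., \cite{Yamauchi}). A lossless wave link is passive and free of drag, but a link of stiffness $k$ and delay $T$ adds the inertia $kT^2$ \cite{Niemeyer,Hirche}. Nonlinear schemes based on energy monitoring and power modulation have been developed to improve the transparency of passive designs \cite{Hannaford,Franken,Ferraguti}.

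An added inertia is also visible in \cite{WangCheng}. The consensus velocity there is a weighted average of the initial velocities divided by $1+\sum_{i,j}\gamma_ib_{ij}T_{ij}$, where $b_{ij}$ are the observer gains and $\gamma_i$ the averaging weights. It is as if the delays had mass. This formula and the value $kT^2$ each describe one architecture. They leave open \emph{how much inertia a passive, drag-free coupling of prescribed stiffness must add when the controller may be chosen freely}. We are not aware of an answer that covers nonlinear controllers, even for two agents.

In this paper, we answer this question for constant nonuniform delays on a digraph. Stiffness and inertia are measured in slow motions, and controllers are assumed to produce bounded forces from bounded velocities. For one-DOF agents with stiffness matrix $K$, the infimal added inertia is
\begin{equation}\label{main}
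\sup\left\{\theta^TK\theta:\ \theta_i-\theta_j\le T_{ij}\text{ on every link from $j$ to $i$}\right\},
\end{equation}
which is finite exactly when the digraph is strongly connected. \emph{Theorem 1} proves the lower bound for any number of degrees of freedom, allowing nonlinear time-varying controllers with arbitrary memory and messages. \emph{Theorem 2} approaches the bound arbitrarily closely with a nonlinear passive controller designed from the graph and the delays. This controller synchronizes the velocities of Euler--Lagrange agents, and it achieves second-order consensus when their inertias are constant. It follows that, for symmetric delays, scattering has the least possible inertia on every tree, including the bilateral teleoperator. For a uniform delay on bidirectional links, (\ref{main}) becomes a maximum cut problem, and \emph{Theorem 3} shows that restricting the controller to be linear replaces this problem by its semidefinite relaxation.

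\section{Preliminaries}

\subsection{Graph Theory}

The agents are indexed by $\mc V=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ receives data from each $j\in\mc N_i$ with a constant delay $T_{ij}\ge0$. Data may be relayed. We write $d_{ij}$ for the least total delay of a route from $j$ to $i$, with $d_{ii}=0$ and $d_{ij}=\infty$ if no route exists. Thus $d_{lj}\le d_{li}+d_{ij}$. The graph is \emph{strongly connected} if all $d_{ij}$ are finite. Define
\begin{equation}\label{Theta}
\Theta=\{\theta\in\R^n:\theta_i-\theta_j\le T_{ij},\ j\in\mc N_i\}
=\{\theta\in\R^n:\theta_i-\theta_j\le d_{ij},\ i,j\in\mc V\}.
\end{equation}
If each agent $i$ takes some action at time $\theta_i$, then $\theta\in\Theta$ means that no agent learns of another's action before taking its own. For a strongly connected graph, $\Theta$ is compact modulo multiples of $1_n=[1,\dots,1]^T$.

\subsection{Equations of Motion of Mechanical Systems}

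With gravity compensated, agent $i$ obeys
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=-f_i+\tau_{e,i},\qquad q_i\in\R^m,
\end{equation}
where $-f_i$ is the control force and $\tau_{e,i}$ is the external force. We assume the usual properties: the coefficients are smooth, $M_i$ is uniformly positive definite, $\dot M_i-2C_i$ is skew-symmetric, and $\|C_i\|\le c|\dot q_i|$ for some constant $c$. An agent has \emph{constant inertia} if $M_i$ is constant and $C_i=0$.

Symbols without an agent index denote stacked vectors or block-diagonal matrices. We write $u=\dot q$, $E=1_n\otimes I_m$, $\bar E=E/n$, $J=E\bar E^T$ and $\bar M=\sum_iM_i$. \emph{Second-order consensus} means that $q_i-q_j\to0$ and $\dot q_i\to\bar v$ for all $i,j$ and some constant $\bar v$.

\subsection{Passivity, Stiffness and Added Inertia}

A \emph{test motion} is a smooth function $q$ that vanishes for $t\le0$. Every test motion can be imposed on (\ref{EL}) by suitable external forces. A \emph{controller} is any map that assigns a measurable signal $f$ to each test motion and has the following two properties.

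\emph{Assumption 1 (delays):} The value $f_i(t)$ is determined by the restrictions of $q_j$ to $(-\infty,t-d_{ij}]$, $j\in\mc V$.

\emph{Assumption 2 (finite forces):} On each bounded time interval, test motions with uniformly bounded velocities produce uniformly bounded forces.

Let $W(t)=\int_0^tf^Tu\,dr$ be the work done on the controller. By (\ref{EL}), the work of the external forces is $\frac12u^TMu+W(t)$. The network is \emph{passive} if there is a $\beta\ge0$ such that this external work is at least $-\beta$ for all test motions and all $t$. The constant $\beta$ allows for initially stored energy, such as a charged energy tank.

A \emph{stiffness matrix} is a symmetric positive semidefinite $K\in\R^{nm\times nm}$ whose kernel is the range of $E$. Its $m\times m$ blocks are denoted by $K_{ij}$, and we put
\begin{equation}
K[\theta]=(\theta\otimes I_m)^TK(\theta\otimes I_m)=\textstyle\sum_{i,j}\theta_i\theta_jK_{ij}.
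\end{equation}
Stiffness and inertia are measured by deforming and accelerating the group slowly. For smooth $x:\R\to\R^{nm}$ and $y:\R\to\R^m$ that vanish on $(-\infty,0]$, consider the \emph{slow motion}
\begin{equation}\label{slow}
q(t)=x(\epsilon t)+\epsilon^{-1}Ey(\epsilon t).
\end{equation}
Here $x$ is the deformation and $y'$ is the common velocity. Neither needs to be small.

\emph{Definition 1:} Let $K$ be a stiffness matrix and let $\mu\in\R^{m\times m}$ be symmetric. A controller \emph{renders} $(K,\mu)$ if, along every slow motion,
\begin{equation}\label{render}
f(\sigma/\epsilon)\to Kx(\sigma),\qquad
W(\sigma/\epsilon)\to\tfrac12x(\sigma)^TKx(\sigma)+\tfrac12y'(\sigma)^T\mu\, y'(\sigma)
\end{equation}
as $\epsilon\to0$, uniformly for $\sigma$ in bounded intervals. We call $\mu$ the \emph{added inertia}.

Setting $x=0$ shows that such a controller has no drag: in the limit, it exerts no force on agents that travel together.

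\section{Lower Bound on the Added Inertia}

A group that moves while under load transmits power from some agents to others. We test it by stopping the agents that supply power early and those that deliver power late, on a schedule that none of them can detect in time.

\emph{Theorem 1:} Suppose that a controller satisfying \emph{Assumptions 1} and \emph{2} renders $(K,\mu)$ and makes the network (\ref{EL}) passive. Then
\begin{equation}\label{bound}
\mu\succeq K[\theta]\qquad\text{for all }\theta\in\Theta.
\end{equation}
In particular, the graph is strongly connected.

\emph{Proof:} Fix $\theta\in\Theta$ and $v\in\R^m$. Choose a slow motion with $x(\sigma)=-\theta\otimes v$ and $y'(\sigma)=v$ for $\sigma\ge1$. Put $t_*=2/\epsilon$ and $t_i=t_*+\theta_i$, with $\epsilon$ so small that every $t_i$ exceeds $1/\epsilon$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define a second test motion by
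\[
\tilde u_i(t)=\chi\big((t-t_i)/\delta\big)u_i(t),\qquad 0<\delta\le1.
\]
If $t\le t_i$, then $t-d_{ij}\le t_j$ for all $j$, so \emph{Assumption 1} gives $\tilde f_i(t)=f_i(t)$. By \emph{Assumption 2}, the integral of $\tilde f_i^T\tilde u_i$ over $[t_i,t_i+\delta]$ is $O(\delta)$ for fixed $\epsilon$. Afterwards $\tilde u_i=0$. The agents end at rest, so passivity and the limit $\delta\to0$ give
\begin{equation}\label{cut}
-\beta\le\sum_i\int_0^{t_i}f_i^Tu_i\,dt=W(t_*)+\sum_i\int_{t_*}^{t_*+\theta_i}f_i^Tv\,dt.
\end{equation}
Let $\epsilon\to0$. By (\ref{render}), $W(t_*)\to\frac12v^T(K[\theta]+\mu)v$, and the last sum tends to $-v^TK[\theta]v$. Hence
\begin{equation}\label{beta}
v^T(K[\theta]-\mu)v\le2\beta .
\end{equation}
Since $v$ is arbitrary, (\ref{bound}) follows.

If the graph is not strongly connected, some nonempty proper set $S\subset\mc V$ receives no data from outside. Let $1_S$ be its indicator vector. Then $c1_S\in\Theta$ for all $c>0$, and $K[c1_S]=c^2K[1_S]$ is unbounded, contradicting (\ref{bound}). \qed

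\emph{Remark 1:} The time shifts in this proof are in the spirit of the shifting argument for clock synchronization \cite{Lundelius}. For two agents, (\ref{bound}) is an analogue of the physical principle that sound in a rod cannot outrun the fastest signal. Inequality (\ref{beta}) uses (\ref{render}) for only one pair $(x,y)$. It therefore also shows how far a finite initial energy $\beta$ can relax the bound over a limited range of speeds.

\section{Passive Consensus Scheme}

In this section the graph is strongly connected, and
\begin{equation}\label{strict}
\mu\succ K[\theta]\qquad\text{for all }\theta\in\Theta.
\end{equation}
In particular, $\mu\succ0$. We first design a linear coupling that renders $(K,\mu)$ but need not be passive. We then add a nonlinear damping that restores passivity without changing $K$ or $\mu$.

\subsection{Linear Coupling}

Consider couplings of the form
\begin{equation}\label{lin}
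f^0=Kq+g,\qquad g=G*u.
\end{equation}
Here $G$ is a matrix-valued measure on $[0,\infty)$ with $\int e^{at}|G|(dt)<\infty$ for some $a>0$, and its Laplace transform satisfies
\begin{equation}\label{moments}
\hat G(0)E=0,\qquad E^T\hat G(0)=0,\qquad E^T\hat G'(0)E=\mu\succ0.
\end{equation}
The function $\Gamma(t)=E^TG([0,t])$ decays exponentially, and $\hat\Gamma(s)=E^T\hat G(s)/s$. Define the \emph{momentum of the coupling} as $p=\Gamma*u$. Then $\dot p=E^Tg$, and $p=\mu v$ when $u\equiv Ev$. Consequently,
\begin{equation}\label{energy}
u^Tf^0=\frac{d}{dt}\left(\tfrac12q^TKq+\tfrac12p^T\mu^{-1}p\right)+Q,
\qquad Q=(u-E\mu^{-1}p)^Tg.
\end{equation}
Both factors of $Q$ are convolutions of $u$ that vanish when $u\equiv Ev$.

For constant $M$, let $P(s)=Ms+K/s+\hat G(s)$, and let the columns of $U$ be an orthonormal basis of the range of $K$. As $s\to0$, (\ref{moments}) gives
\begin{equation}\label{block}
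[E\ \,U]^TP(s)[E\ \,U]=
\begin{bmatrix}(\bar M+\mu)s+O(s^2)&O(s)\\O(s)&U^TKU/s+O(1)\end{bmatrix}.
\end{equation}
Therefore, uniformly over compact sets of inertias,
\begin{equation}\label{residue}
s\,\bar E^TP(s)^{-1}\bar E\to(\bar M+\mu)^{-1}.
\end{equation}
We write $\mathbb C_*=\{s:\operatorname{Re}s\ge0,\ s\ne0\}$.

\emph{Lemma 1:} The coupling (\ref{lin}), (\ref{moments}) renders $(K,\mu)$. If the inertias are constant, $\tau_e=0$, and $P$ is nonsingular on $\mathbb C_*$, then it achieves second-order consensus exponentially from every bounded velocity history.

\emph{Proof:} Along a slow motion, $u(t-r)-Ey'(\epsilon t)=O(\epsilon(1+r))$ for $r\ge0$ and bounded $\epsilon t$. Thus $g=O(\epsilon)$, $p=\mu y'(\epsilon t)+O(\epsilon)$ and $Q=O(\epsilon^2)$. Since $Kq=Kx$, integrating (\ref{energy}) over a time of order $1/\epsilon$ gives (\ref{render}).

In the variables $z=(U^Tq,u)$, the closed loop is a linear retarded equation with characteristic matrix
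\[
\mc A(s)=\begin{bmatrix}sI&-U^T\\KU&Ms+\hat G(s)\end{bmatrix},
\qquad\det\mc A(s)=s^{(n-1)m}\det P(s).
\]
By (\ref{block}), $\det\mc A$ has a zero of order exactly $m$ at the origin. The kernel of $\mc A(0)$ contains the $m$-dimensional space $\mc Z=\{(0,Ev):v\in\R^m\}$. Hence the kernel equals $\mc Z$, and the pole of $\mc A^{-1}$ at the origin is simple. There are no other poles in the closed right half plane. There are only finitely many in $\operatorname{Re}s\ge-a/2$, because $\hat G$ is bounded there. The residue expansion of solutions \cite{Hale,Gripenberg} now shows that $z$ converges exponentially to a point of $\mc Z$, with a bound proportional to the size of the initial history. \qed

\emph{Remark 2:} In the closed loop of \emph{Lemma 1}, $E^TMu+p$ is conserved. If the velocity history before $t=0$ is set to zero, then $\bar v=(\bar M+\mu)^{-1}\sum_iM_i\dot q_i(0)$. Thus $\mu$ plays the role of the delay term in the scaled weighted average of \cite{WangCheng}.

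Fix $D>0$ with $D\ge\max_{i,j}d_{ij}$. Choose $b>D\|K\|$ so large that $\mu_0=\frac32nbD$ exceeds $\|\mu\|$, and put $N=\mu_0I_m-\mu$. For a window length $\ell\ge D$, define
\begin{align}\label{f0}
f^0(t)={}&Kq(t-D)+b\left[u(t)-\frac1D\int_{t-2D}^{t-D}Ju(r)\,dr\right]\nonumber\\
&-\frac1\ell\,\bar EN\bar E^T\big[u(t-D)-u(t-D-\ell)\big].
\end{align}
Each agent uses only its own current velocity and data of age at least $D$. This coupling has the form (\ref{lin}), with $G$ supported in $[0,H]$, $H=D+\ell$, and
\begin{gather*}
\hat G(s)=-\frac{1-e^{-sD}}{s}K+b\big(I-\phi(s)J\big)-\psi(s)\bar EN\bar E^T,\\
\phi(s)=e^{-sD}\frac{1-e^{-sD}}{sD},\qquad\psi(s)=e^{-sD}\frac{1-e^{-s\ell}}{\ell}.
\end{gather*}
Condition (\ref{moments}) holds because $\phi(0)=1$, $\phi'(0)=-3D/2$, $\psi(0)=0$ and $\psi'(0)=1$.

\emph{Lemma 2:} Let $\mc M$ be a compact set of constant, block-diagonal, positive definite inertia matrices. If $\ell$ is large enough, then for the coupling (\ref{f0}) the matrix $P$ is nonsingular on $\mathbb C_*$ for all $M\in\mc M$.

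\emph{Proof:} Write $P=P_0-\psi\bar EN\bar E^T$, where $P_0$ does not depend on $\ell$. On $\mathbb C_*$ we have $\operatorname{Re}(1/s)\ge0$ and $|(1-e^{-sD})/s|\le D$. Hence
\[
\tfrac12(P_0+P_0^*)\succeq(b-D\|K\|)(I-J)+b(1-|\phi|)J.
\]
Moreover, $|\phi|<1$ on $\mathbb C_*$ and $\phi\to0$ as $|s|\to\infty$ there. Thus $P_0$ is nonsingular on $\mathbb C_*$, and for each $s_0>0$ its inverse is bounded on $|s|\ge s_0$, uniformly in $M$. It suffices to show that
\begin{equation}\label{sg}
|\psi(s)|\,\|N\|\,\|\bar E^TP_0(s)^{-1}\bar E\|<1,\qquad s\in\mathbb C_*.
\end{equation}
We have $|\psi(s)|\le\min\{|s|,2/\ell\}$ and $\|N\|<\mu_0$. The matrix $P_0$ satisfies (\ref{residue}) with $\mu_0I_m$ in place of $\mu$. So (\ref{sg}) holds for $|s|\le s_0$, with $s_0$ independent of $\ell$ and of $M\in\mc M$. For $|s|\ge s_0$ it holds once $\ell$ is large. \qed

\emph{Remark 3:} \emph{Lemmas 1} and \emph{2} use only $\mu\succ0$. Second-order consensus alone therefore puts no positive lower limit on the added inertia. The limit comes from passivity.

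\subsection{Nonlinear Damping}

Let agent $i$ compare its current velocity with the recent velocities known to it:
\begin{equation}\label{rho}
\rho_i(t)=\frac1H\sum_{j\in\mc V}\int_{t-18H}^{t-d_{ij}}|u_j(r)-u_i(t)|^2dr.
\end{equation}
The proposed controller is
\begin{equation}\label{ctrl}
f_i=f_i^0+\nu_i,\qquad\nu_i=\kappa\,\frac{\rho_i}{\rho_i+|u_i|^2}\,u_i,
\end{equation}
where $\kappa>0$, and $\nu_i=0$ when the denominator vanishes. As a function of $(\sqrt{\rho_i},u_i)$, the damping $\nu_i$ is homogeneous of degree one and smooth away from the origin. It is therefore globally Lipschitz in the velocity history, with the supremum norm. It also satisfies
\begin{equation}\label{nu}
|\nu_i|\le\tfrac\kappa2\sqrt{\rho_i},\qquad
\tfrac\kappa2\min\{\rho_i,|u_i|^2\}\le u_i^T\nu_i=|u_i||\nu_i|\le\kappa\min\{\rho_i,|u_i|^2\}.
\end{equation}

In the rest of this subsection we take $H$ as the unit of time, so $H=1$ and $d_{ij}\le1$. For locally square integrable $u$, an interval $I$ and an integer $k$, define
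\[
\mc D(I)=\sum_i\int_I\min\{\rho_i,|u_i|^2\}\,dt,\qquad
\Delta_k=\min_{w\in\R^m}\|u-Ew\|^2_{L^2(k-1,k+1)}.
\]
Both factors of $Q$ have memory at most $1$ and vanish on the constants $Ew$. Young's inequality gives a constant $c_1$ such that
\begin{equation}\label{Qk}
\int_k^{k+1}|Q|\,dt\le c_1\Delta_k.
\end{equation}
If $\mc D$ dominated $\Delta_k$, a large $\kappa$ would give passivity at once. This fails, because the damping does no work on the \emph{stop profiles}
\[
u_i^{v,\theta}(t)=\begin{cases}v,&t<\theta_i,\\0,&t\ge\theta_i,\end{cases}\qquad\theta\in\Theta.
\]
The next lemma shows that it fails only near these profiles.

\emph{Lemma 3:} Let $0<\eta\le1/4$, $\varepsilon=\eta/(25\sqrt n)$ and $\delta=\varepsilon^4$. Suppose that
\begin{equation}\label{exc}
\mc D([k-2,k+7])<\delta\Delta_k.
\end{equation}
Then there are $v\ne0$ and $\theta\in\Theta\cap[k-2,k+4]^n$ such that
\begin{equation}\label{near}
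\|u-u^{v,\theta}\|_{L^2(k-11,k+7)}\le\eta|v|.
\end{equation}

\emph{Proof:} By translation and scaling, assume that $k=0$ and $\|u\|_{L^2(-1,1)}=1$. Then $\Delta_0\le1$. Put
\[
A_i=\{t\in[-2,7]:\rho_i(t)<\varepsilon^2|u_i(t)|^2\}.
\]
On the rest of $[-2,7]$ we have $\min\{\rho_i,|u_i|^2\}\ge\varepsilon^2|u_i|^2$. Hence (\ref{exc}) yields
\begin{equation}\label{off}
\sum_i\int_{[-2,7]\setminus A_i}|u_i|^2dt\le\varepsilon^2.
\end{equation}
In particular, some $A_i$ meets $(-1,1)$. Define
\[
\theta_j=\sup\{t-d_{ij}:i\in\mc V,\ t\in A_i\}\in[-2,7].
\]
The triangle inequality for $d$ gives $\theta_j\ge\theta_i-d_{ij}$, so $\theta\in\Theta$. Since $A_j$ does not meet $(\theta_j,7]$, (\ref{off}) gives $\sum_j\|u_j\|_{L^2(\theta_j,7)}^2\le\varepsilon^2$.

Let $v$ be the mean of $u_1$ over $[-4,-3]$. For $t\in A_i$ and any $j$,
\[
[t-18,t-d_{ij}]\supset[-11,t-d_{ij}]\supset[-4,-3].
\]
Thus $|v-u_i(t)|\le\sqrt{\rho_i(t)}<\varepsilon|u_i(t)|$, which implies $|u_i(t)|\le2|v|$. It follows that
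\[
\|u_j-v\|_{L^2(-11,t-d_{ij})}\le(1+\sqrt{18})\,\varepsilon|u_i(t)|\le11\varepsilon|v|.
\]
Taking the supremum over $i$ and $t\in A_i$ gives the same bound on $(-11,\theta_j)$. Therefore
\begin{equation}\label{pre}
\|u-u^{v,\theta}\|_{L^2(-11,7)}\le11\sqrt n\,\varepsilon|v|+\varepsilon.
\end{equation}
By the normalization, $1\le\sqrt{2n}\,|v|+11\sqrt n\,\varepsilon|v|+\varepsilon$, so $|v|\ge1/(14\sqrt n)$. The right side of (\ref{pre}) is then at most $25\sqrt n\,\varepsilon|v|=\eta|v|$. This proves (\ref{near}).

It remains to bound $\theta$ from above. Suppose that $\theta_1\ge3$. Then $\|u_1-v\|_{L^2(2,3)}\le|v|/4$, so $|u_1|\ge|v|/2$ on a subset of $[2,3]$ of measure at least $3/4$. For $t\in[2,3]$, every range of integration in (\ref{rho}) contains $[-1,1]$, so $\rho_1(t)\ge\Delta_0$. Hence
\[
\mc D([2,3])\ge\tfrac34\min\left\{\Delta_0,\frac1{784n}\right\}\ge\frac{3\Delta_0}{3136n}\ge\delta\Delta_0,
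\]
which contradicts (\ref{exc}). Thus $\theta_1<3$, and $\theta_j\le\theta_1+d_{j1}<4$ for every $j$. \qed

Near a stop profile, condition (\ref{strict}) makes the integral of $Q$ positive, so no damping is needed. This leads to the following dissipation inequality.

\emph{Lemma 4:} Assume (\ref{strict}). If $\kappa$ is large enough, then
\begin{equation}\label{diss}
\int_{-\infty}^tu^T(g+\nu)\,dr\ge\mc D((-\infty,t])
\end{equation}
for all $t$ and all locally square integrable $u$ that vanish before some time.

\emph{Proof:} First consider a stop profile with $\theta\in\Theta\cap[-2,4]^n$, and take $q_i(t)=v\min\{t,\theta_i\}$. For $t<\theta_i$, the data used by agent $i$ in (\ref{f0}) agree with those of the uniform motion $q=Evt$, so $f_i^0(t)=0$. For $t\ge\theta_i$ we have $u_i(t)=0$. Hence $u^Tf^0\equiv0$. At $t=-2$ we have $Kq=0$ and $p=\mu v$. At $t=7$ we have $q=\theta\otimes v$ and $p=0$. Integrating (\ref{energy}) gives
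\begin{equation}\label{gain}
\int_{-2}^7Q\,dt=\tfrac12v^T(\mu-K[\theta])v\ge c_2|v|^2,
\end{equation}
where $c_2>0$ by (\ref{strict}) and compactness. The left side is a bounded quadratic form in $u\in L^2(-11,7)$, and $\|u^{v,\theta}\|_{L^2(-11,7)}\le\sqrt{15n}\,|v|$. We can therefore fix $\eta\in(0,1/4]$ so that the conclusion of \emph{Lemma 3} implies
\begin{equation}\label{pos}
\int_{k-2}^{k+7}Q\,dt\ge0.
\end{equation}

Now let $u$ have compact support. Call $k$ \emph{exceptional} if (\ref{exc}) holds, with the $\delta$ corresponding to this $\eta$. There are finitely many exceptional integers, and each satisfies (\ref{pos}).

Two exceptional integers cannot differ by $7$ or $8$. To see this, suppose that $k$ and $k'\in\{k+7,k+8\}$ are exceptional, and consider
\[
R=\|u\|_{L^2(k+4,k+5)}\big/\|u\|_{L^2(k-3,k-2)}.
\]
The stop profile for $k$ equals $Ev$ on the earlier interval and $0$ on the later one. Hence $R\le\eta/(\sqrt n-\eta)\le1/3$. Both intervals lie in $(k'-11,k'-2)$, where the stop profile for $k'$ is a nonzero constant. Hence $R\ge(\sqrt n-\eta)/(\sqrt n+\eta)\ge3/5$, a contradiction.

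Let $k_1$ be the least exceptional integer, if there is one, and let $k_{l+1}$ be the least exceptional integer exceeding $k_l+6$. Then $k_{l+1}\ge k_l+9$. The intervals $[k_l-2,k_l+7)$ are therefore disjoint, and they cover $[k,k+1)$ for every exceptional $k$. Apply (\ref{pos}) on these intervals and (\ref{Qk}) on the remaining unit intervals, where (\ref{exc}) fails. Since $p$ has compact support, we obtain
\[
\int_\R u^Tg\,dt=\int_\R Q\,dt\ge-\frac{c_1}\delta\sum_k\mc D([k-2,k+7])=-\frac{9c_1}\delta\,\mc D(\R).
\]
For $\kappa\ge2+18c_1/\delta$, (\ref{nu}) now gives $\int_\R u^T(g+\nu)\,dt\ge\mc D(\R)$.

For general $u$, apply this inequality to the signal that equals $u$ up to time $t$ and is zero afterwards. Both integrands are unchanged up to $t$ and vanish after $t$, which proves (\ref{diss}). \qed

\subsection{Consensus Analysis}

We can now state the converse of \emph{Theorem 1}.

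\emph{Theorem 2:} Let the graph be strongly connected, let $(K,\mu)$ satisfy (\ref{strict}), and let $\mc M$ be as in \emph{Lemma 2}. Choose $\ell$ by \emph{Lemma 2} and then $\kappa$ by \emph{Lemma 4}. The controller (\ref{f0}), (\ref{rho}), (\ref{ctrl}) satisfies \emph{Assumptions 1} and \emph{2}, renders $(K,\mu)$, and makes every network (\ref{EL}) passive. For $\tau_e=0$ and any $C^1$ initial history, the following statements hold.
\begin{enumerate}
\item The velocities and the position differences are bounded, and $\dot q_i-\dot q_j\to0$ for all $i,j$.
\item If the inertias are constant, the agents reach second-order consensus.
\item If in addition $M\in\mc M$, every uniform motion $q=E(q_0+vt)$ with $v\ne0$ is a solution and is stable in the following sense. If the initial history of $(Kq,\dot q)$ is within a sufficiently small distance $e_0$ of $(0,Ev)$, then consensus is exponential and $|\bar v-v|=O(e_0)$.
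\end{enumerate}

\emph{Proof:} The two assumptions are immediate from the formulas. Along a slow motion $\rho_i=O(\epsilon^2)$, so (\ref{nu}) gives $\nu=O(\epsilon)$ and $u^T\nu=O(\epsilon^2)$. The damping thus affects neither limit in (\ref{render}), and the controller renders $(K,\mu)$ by \emph{Lemma 1}. Along any test motion, \emph{Lemma 4} gives $W(t)\ge\frac12q^TKq\ge0$, which proves passivity.

1) The closed loop is a retarded equation with a locally Lipschitz right side. Extend $u$ by zero before the initial interval $[-18H,0]$. For $t\ge0$, the quantity
\[
\tfrac12u^TMu+\tfrac12q^TKq+\int_{-\infty}^tu^T(g+\nu)\,dr
\]
is constant. By (\ref{diss}), $u$ and $Kq$ are bounded, the solution exists for all time, and $\mc D([0,\infty))<\infty$. By (\ref{EL}), $\dot u$ is also bounded.

For any $t_k\to\infty$, a subsequence of $u(t_k+\cdot)$ therefore converges locally uniformly to a continuous function $\bar u$ on $\R$. If $\bar\rho_i$ denotes (\ref{rho}) evaluated on $\bar u$, then $\min\{\bar\rho_i,|\bar u_i|^2\}\equiv0$. Suppose that $\bar u_i(t)=v\ne0$ for some $i$ and $t$. Then $\bar\rho_i$ vanishes near $t$, so $\bar u_i$ is constant near $t$. The set where $\bar u_i=v$ is thus open and closed, and $\bar u_i\equiv v$. It follows that $\bar\rho_i\equiv0$ and $\bar u\equiv Ev$. Every limit is therefore a constant of the form $Ev$, possibly with $v=0$. Consequently,
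\begin{equation}\label{limits}
u_i-u_j,\qquad g,\qquad\nu,\qquad p-\mu u_i,\qquad u(t+H)-u(t)
\end{equation}
all tend to zero.

2) Integrating $M\dot u=-Kq-g-\nu$ over $[t,t+H]$ and using (\ref{limits}) gives $\int_t^{t+H}Kq\,dr\to0$. Since $Ku\to0$, we obtain $Kq\to0$, that is, $q_i-q_j\to0$.

The total momentum $\pi=E^TMu+p$ satisfies $\dot\pi=-\sum_i\nu_i$ and $\pi-(\bar M+\mu)u_i\to0$. By (\ref{nu}), $|u_i||\nu_i|$ is integrable. Hence, for each $\alpha>0$, $|\dot\pi|$ is integrable over the set of times where $|\pi|\ge\alpha$. If $\pi$ does not tend to zero, then $|\pi|\ge2\alpha$ at arbitrarily late times, for some $\alpha>0$. From a sufficiently late such time on, the remaining integral is less than $\alpha$, so $|\pi|$ stays above $\alpha$ and $\dot\pi$ is integrable. In both cases $\pi$ converges, and so does every $u_i$.

3) Use $z$ and $\mc Z$ from the proof of \emph{Lemma 1}. Every point of $\mc Z$ is an equilibrium, because $\nu=0$ there. Let $e(t)$ be the distance, in the supremum norm on $[t-18H,t]$, from $z$ to the constant functions with values in $\mc Z$. By \emph{Lemmas 1} and \emph{2}, there is a $t_0$ such that the linear closed loop satisfies $e(t+t_0)\le e(t)/4$.

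In the nonlinear loop, Gronwall's inequality shows that on $[t,t+t_0]$ the solution stays within $O(e(t))$ of the equilibrium nearest to it at time $t$. As long as the velocities are near $v\ne0$, (\ref{nu}) then gives $|\nu_i|\le\kappa\rho_i/|u_i|=O(e(t)^2)$. The solution therefore differs from the linear one by $O(e(t)^2)$, and $e(t+t_0)\le e(t)/2$ when $e(t)$ is small. The displacements over successive periods are bounded by a geometric series with sum $O(e_0)$. For small $e_0$ the velocities thus stay near $v$, and the claim follows by induction. \qed

\emph{Remark 4:} Statement 3) shows that the scheme sustains nonzero common velocities and does not reduce to rendezvous. Constant inertia is assumed in 2) and 3) because a uniform motion of a general Euler--Lagrange agent is not force-free. The design uses the graph, the delays and relayed data, and we have not tried to make $b$, $\ell$ or $\kappa$ small.

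\emph{Remark 5:} Restoring passivity by a variable damper is the idea of time-domain passivity control \cite{Hannaford}, and it is also used with energy tanks \cite{Franken}. Those schemes trigger the damper from an energy balance. The damper (\ref{ctrl}) keeps no such balance and responds only to departures from uniform motion. Its passivity rests on \emph{Lemma 3}, which identifies the motions that escape it.

\section{Spring Networks on Bidirectional Links}

Now let the graph be connected with bidirectional links, and place a spring $k_{ij}=k_{ji}>0$ on each link. Then $K=L\otimes I_m$, where $L$ is the weighted Laplacian. By \emph{Theorems 1} and \emph{2}, the infimum of the achievable isotropic added inertias is
\begin{equation}\label{mustar}
\mu_*=\max_{\theta\in\Theta}\sum_{\{i,j\}}k_{ij}(\theta_i-\theta_j)^2,
\end{equation}
where each link is counted once. For symmetric delays, realizing each spring by a lossless wave link \cite{Niemeyer,Hirche} adds the inertia $\mu_{\rm sc}=\sum_{\{i,j\}}k_{ij}T_{ij}^2$.

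\emph{Corollary 1:} On a tree, $\mu_*=\sum_{\{i,j\}}k_{ij}\max\{T_{ij},T_{ji}\}^2$. For symmetric delays on any connected graph, $\mu_{\rm sc}=\mu_*$ if and only if some $\theta$ satisfies $|\theta_i-\theta_j|=T_{ij}$ on every link. In particular, equality holds on trees.

\emph{Proof:} Each difference $\theta_i-\theta_j$ lies in $[-T_{ji},T_{ij}]$. On a tree these differences can be chosen independently. Both claims now follow from (\ref{mustar}). \qed

Let $\operatorname{MC}(L)$ be the largest total stiffness of the links that cross a partition of $\mc V$ into two sets.

\emph{Corollary 2:} If all delays equal $T>0$, then $\mu_*=T^2\operatorname{MC}(L)$. Hence $\mu_{\rm sc}=\mu_*$ if and only if the graph is bipartite.

\emph{Proof:} The vectors $\theta=T1_S$, $S\subset\mc V$, belong to $\Theta$, so $\mu_*\ge T^2\operatorname{MC}(L)$. Conversely, let $\theta\in\Theta$, draw $\omega$ uniformly from $[0,1)$, and split the agents according to the parity of $\lfloor\theta_i/T+\omega\rfloor$. A link is cut with probability $|\theta_i-\theta_j|/T$, which is at least $(\theta_i-\theta_j)^2/T^2$. Taking expectations gives the reverse inequality. Finally, a cut can contain every link exactly when the graph is bipartite. \qed

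To compare with linear controllers, recall the semidefinite relaxation of the maximum cut and its dual \cite{Goemans}:
\begin{align}\label{sdp}
\operatorname{SDP}(L)&=\max\{\tfrac14\operatorname{tr}(LX):X\succeq0,\ X_{ii}=1\}\nonumber\\
&=\min\{\tfrac14\operatorname{tr}Y:Y\text{ diagonal},\ Y\succeq L\}.
\end{align}

\emph{Theorem 3:} In the setting of this section, let $m=1$ and let all delays equal $T>0$. Every linear controller, possibly time-varying, that satisfies \emph{Assumptions 1} and \emph{2}, renders $(L,\mu)$ and makes the network passive has
\[
\mu\ge T^2\operatorname{SDP}(L).
\]
Conversely, every $\mu>T^2\operatorname{SDP}(L)$ is achieved by a time-invariant controller of this kind, which gives exponential second-order consensus for all constant inertias when $\tau_e=0$.

\emph{Proof:} For a test motion whose velocity $u$ has compact support, let $\mc W(u)=\int_0^\infty f^Tu\,dt$. By linearity this is a quadratic form. It is bounded below by $-\beta$ and is hence nonnegative, so $\sqrt{\mc W}$ is a seminorm.

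Take $\chi$ and $t_*=2/\epsilon$ as in the proof of \emph{Theorem 1}. For $0<\delta<T/2$, put
\[
\chi_1(t)=\chi\Big(\frac{t-t_*}\delta\Big),\qquad\chi_2(t)=\chi_1(t-T+\delta),\qquad\varphi=\chi_2-\chi_1.
\]
The pulse $\varphi$ is supported in $[t_*,t_*+T]$ and has integral $T-\delta$. It ends before any agent can learn of another agent's pulse. Hence there is a diagonal matrix $Y_{\epsilon,\delta}\succeq0$ with
\[
\mc W(\varphi\xi)=\tfrac12T^2\xi^TY_{\epsilon,\delta}\,\xi,\qquad\xi\in\R^n.
\]

Let $u^a$ be the velocity of a slow motion with $x=0$, and with $y'(\sigma)=1$ for $\sigma\ge1$. By \emph{Assumption 2} and (\ref{render}), there is a sequence $(\epsilon,\delta)\to(0,0)$ along which $\mc W(\chi_1u^a)$ and $\mc W(\chi_2u^a)$ both tend to $\mu/2$. Since $\chi_2u^a-\chi_1u^a=\varphi1_n$, the triangle inequality gives
\[
\tfrac12T^2\operatorname{tr}Y_{\epsilon,\delta}\le2\mu+o(1).
\]
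Along a subsequence, $Y_{\epsilon,\delta}$ converges to a diagonal matrix $Y$ with $\frac14T^2\operatorname{tr}Y\le\mu$.

Given $\xi$, let $u^b$ be the velocity of a slow motion with $y=0$, and with $x(\sigma)=-T\xi$ for $\sigma\ge1$. Let $f^b$ be the corresponding force. The motion stops before the pulse begins, so
\[
0\le\mc W(u^b+\varphi\xi)=\mc W(u^b)+\int\varphi\,\xi^Tf^b\,dt+\mc W(\varphi\xi).
\]
The three terms tend to $\frac12T^2\xi^TL\xi$, $-T^2\xi^TL\xi$ and $\frac12T^2\xi^TY\xi$, respectively. Thus $Y\succeq L$, and (\ref{sdp}) gives the lower bound.

For the converse, let $Y$ attain the minimum in (\ref{sdp}). For $\lambda>0$, put $\zeta(s)=e^{-sT}/(1+\lambda s)$ and take the transfer matrix from $u$ to $f$ to be
\begin{equation}\label{Z}
Z(s)=\frac{T+\lambda}2\left[\frac{1+\zeta}{1-\zeta}\,L+\frac{1-\zeta}{1+\zeta}\,(Y-L)\right].
\end{equation}
Its off-diagonal entries are $2(T+\lambda)L_{ij}\zeta/(1-\zeta^2)$, so it uses only the delayed data of neighbors.

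On $\mathbb C_*$ we have $|\zeta|<1$, so both fractions in the bracket have positive real parts. The matrices $L$ and $Y-L$ are positive semidefinite, and their sum $Y$ is positive definite because $Y_{ii}\ge L_{ii}>0$. Hence $Z+Z^*\succ0$ on $\mathbb C_*$. The controller is therefore positive real and thus passive, and $Ms+Z(s)$ is nonsingular on $\mathbb C_*$.

The retarded quasi-polynomials $1+\lambda s\pm e^{-sT}$ have no zeros in the closed right half plane, except for a simple zero at the origin for the minus sign. The residue of $Z$ there is $L$. So $\hat G=Z-L/s$ is the transform of an exponentially decaying measure. It satisfies (\ref{moments}) with
\[
\mu=\tfrac14(T+\lambda)^2\operatorname{tr}Y=(T+\lambda)^2\operatorname{SDP}(L).
\]
Implementing the controller in the form (\ref{lin}) and applying \emph{Lemma 1} completes the proof. \qed

\emph{Remark 6:} With $\lambda=0$ and $Y_{ii}=2L_{ii}$, (\ref{Z}) is link-by-link scattering, and the factor $1/(1+\lambda s)$ is the familiar wave filter \cite{Niemeyer}. The improvement comes from optimizing $Y$, which changes only each agent's feedback from its own velocity. Goemans and Williamson \cite{Goemans} proved that $\operatorname{MC}(L)\ge0.878\operatorname{SDP}(L)$. In the setting of \emph{Theorem 3}, nonlinear control therefore saves at most $12.2\%$ of the best linear inertia. The linear optimum is a semidefinite program, whereas computing $\mu_*$ is NP-hard by \emph{Corollary 2}.

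\section{Illustrative Example}

Consider three one-DOF agents with a spring $k=40$ N/m between each pair and a delay $T=0.5$ s on every link, so that $kT^2=10$ kg. The values below are computed exactly from the preceding results.

Suppose first that all links are bidirectional. A largest cut contains two springs, so $\operatorname{MC}(L)=2k$. By symmetry, an optimal $Y$ in (\ref{sdp}) is $3kI_3$, so $\operatorname{SDP}(L)=9k/4$. The added inertias are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Link-by-link scattering & $3kT^2$ & $30$ kg\\
Infimum over linear passive controllers & $\frac94kT^2$ & $22.5$ kg\\
Infimum over all passive controllers & $2kT^2$ & $20$ kg\\
\hline
\end{tabular}
\end{center}

Suppose next that data travel only around the directed ring $1\to2\to3\to1$. The three successive differences of $\theta$ sum to zero and are each at most $T$. The maximum in (\ref{main}) is attained when they are $T$, $T$ and $-2T$, so the infimal added inertia is $6kT^2=60$ kg. If one link of the ring is removed, a spanning tree remains, but \emph{Theorem 1} shows that no finite added inertia is achievable.

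\section{Conclusion}

We have determined the infimal inertia that constant communication delays add to a passive, drag-free coupling of prescribed slow-motion stiffness, among controllers with finite forces. The lower bound comes from stopping the agents on a schedule they cannot detect. On strongly connected digraphs with known delays, a nonlinear damper shows that these schedules are the only obstruction, and the resulting controller achieves second-order consensus for agents of constant inertia. For one-DOF spring networks with a uniform delay, the nonlinear and linear optima are given by the maximum cut and its semidefinite relaxation. We have not determined whether the infimum is attained on every graph, nor the linear optimum for general nonuniform delays.

\begin{thebibliography}{99}

\bibitem{Colgate} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, no. 1, 1988.

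\bibitem{Lee} D. Lee and M. W. Spong, ``Passive bilateral teleoperation with constant time delay,'' \emph{IEEE Trans. Robot.}, vol. 22, no. 2, 2006.

\bibitem{Nuno2008} E. Nu\~no, R. Ortega, N. Barabanov, and L. Basa\~nez, ``A globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans. Robot.}, vol. 24, no. 3, 2008.

\bibitem{Nuno2011} E. Nu\~no, R. Ortega, L. Basa\~nez, and D. Hill, ``Synchronization of networks of nonidentical Euler--Lagrange systems with uncertain parameters and communication delays,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 4, 2011.

\bibitem{WangCheng} H. Wang and L. Cheng, ``Second-order consensus of networked mechanical systems with communication delays,'' arXiv:1402.7352, 2014.

\bibitem{Anderson} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol. 34, no. 5, 1989.

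\bibitem{Niemeyer} G. Niemeyer and J.-J. E. Slotine, ``Telemanipulation with time delays,'' \emph{Int. J. Robot. Res.}, vol. 23, no. 9, 2004.

\bibitem{Yamauchi} J. Yamauchi \emph{et al.}, ``Passivity-based control of human-robotic networks with inter-robot communication delays and experimental verification,'' arXiv:1702.05420, 2017.

\bibitem{Hirche} S. Hirche, A. Bauer, and M. Buss, ``Transparency of haptic telepresence systems with constant time delay,'' in \emph{Proc. IEEE Conf. Control Applications}, 2005.

\bibitem{Hannaford} B. Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol. 18, no. 1, 2002.

\bibitem{Franken} M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, ``Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency,'' \emph{IEEE Trans. Robot.}, vol. 27, no. 4, 2011.

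\bibitem{Ferraguti} F. Ferraguti, M. Bonf\`e, C. Fantuzzi, and C. Secchi, ``Optimized power modulation in wave-based bilateral teleoperation,'' \emph{IEEE/ASME Trans. Mechatronics}, vol. 26, no. 1, 2021.

\bibitem{Lundelius} J. Lundelius and N. Lynch, ``An upper and lower bound for clock synchronization,'' \emph{Information and Control}, vol. 62, 1984.

\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993, ch. 7.

\bibitem{Gripenberg} G. Gripenberg, S.-O. Londen, and O. Staffans, \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990, ch. 7.

\bibitem{Goemans} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, no. 6, 1995.

\end{thebibliography}

\end{document}
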